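\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{mdframed,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{infdefinition}{Informal Definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\noise}{\mathrm{noise}}
\newcommand{\err}{\mathrm{err}}
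\newcommand{\score}{\mathrm{score}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Tr}{Tr}
\setlist[itemize]{itemsep=0pt,label=$\triangleright$}
\setlist[enumerate]{itemsep=0pt}

\title{Efficient Language Generation from a Contaminated Curriculum:\\ A Sharp Threshold at Quadratic Displacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In language generation in the limit, an algorithm reads strings from an unknown language $K$ and must produce unseen ones. Mehrotra, Velegkas, Yu, and Zhou \cite{MVYZ25} showed that this remains possible with infinitely many invalid examples, and that a \emph{curriculum}, in which no example arrives far ahead of its turn, lets the generator retain breadth. Their generators go through the candidate languages one by one and query undecidable oracles. We ask what a curriculum does for a generator that must run in polynomial time and succeed after polynomially many examples.

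Say that a curriculum has exponent $a$ if the $t$-th example, when valid, is among the first $O(t^a)$ strings of $K$. The model of \cite{MVYZ25} is $a=1$. We show that efficient generation has a threshold at $a=2$.
\begin{itemize}
\item \textbf{Below the threshold.} For each $a<2$, one deterministic polynomial-time generator handles all regular and all unambiguous context-free languages, under any amount of adversarial noise. After a number of examples polynomial in the grammar size, the string length, and $1/\eps$, its hallucination rate exceeds the noise rate by at most $\eps$. It also produces essentially one distinct valid string for every two valid examples. Both leading terms are optimal.
\item \textbf{Above the threshold.} For each $a>2$, no polynomial-time generator has this hallucination guarantee, even for finite automata and arbitrarily small constant noise rates, unless sparse noisy parities are easy.
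\end{itemize}
We also settle a question of \cite{MVYZ25} about oracles. With a curriculum and vanishing noise, membership queries suffice for dense generation from every countable collection. Without a curriculum, no computable generator for the context-free languages tolerates an unbounded amount of noise, however slowly it grows.
\end{abstract}

\section{Introduction}\label{sec:intro}

Language models learn to write valid new text from imperfect data, and they do so with a feasible amount of computation. Classical learning theory makes both facts surprising. Regular languages cannot be identified from positive examples \cite{Gol67}, and under cryptographic assumptions they cannot be learned efficiently even from labeled ones \cite{KV94}. Kleinberg and Mullainathan \cite{KM24} removed the first obstacle by changing the goal.

\begin{infdefinition}[Language Generation]
An adversary picks a language $K$ from a known collection and lists its strings as $x_1,x_2,\dots$. After seeing $x_t$, the generator outputs a string $w_t\notin\{x_1,\dots,x_t\}$, and it receives no feedback. An output outside $K$ is a \emph{hallucination}. The generator succeeds \emph{in the limit} if it hallucinates finitely often.
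\end{infdefinition}

They proved that every countable collection can be generated in the limit. This paper is about the second obstacle.

\paragraph{Contamination and Curricula.}
Mehrotra, Velegkas, Yu, and Zhou \cite{MVYZ25} let the adversary omit strings of $K$ and insert invalid ones. They showed that generation in the limit survives when the fraction of invalid examples tends to zero, but that the generator may be confined to a negligible part of $K$. To recover breadth they introduced a model of curriculum learning: the $t$-th example, if valid, must be among the first $Mt$ strings of $K$. Under this restriction they generate nearly a $1/(2M)$ fraction of $K$.

\paragraph{The Cost of Generation.}
These generators ask whether intersections of languages are infinite or dense, which is undecidable for context-free grammars. Whether simpler oracles suffice is an open problem of \cite{MVYZ25}. They also promise nothing until the target has been reached in a list of all candidates, and a typical automaton with $s$ states has exponentially many predecessors in any such list. The second difficulty runs through the area. Weighting schemes keep the number of mistakes small, but they maintain exponentially many weights \cite{KPR26}. Polynomial-time generators with polynomial mistake bounds are known for special classes such as parities and conjunctions \cite{JKO26}. To our knowledge, no efficient generator with a polynomial convergence guarantee is known for finite automata, with or without bounded displacement.

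\begin{mdframed}
\textbf{Question 1.} Can an efficient algorithm learn to generate from an unknown automaton or grammar, given a contaminated curriculum?

\smallskip\noindent
\textbf{Question 2.} How much of a curriculum does it need?
\end{mdframed}

We answer the first question affirmatively, and we determine the exact exponent in the second.

\paragraph{Roadmap.}
Sections~\ref{sec:informal}--\ref{sec:open} contain informal statements, the main ideas, and open problems. After related work and preliminaries, Section~\ref{sec:tools} develops two tools. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two sides of the threshold, and Section~\ref{sec:limit} treats generation in the limit.

\subsection{Informal Results}\label{sec:informal}

\subsubsection{Definitions}

Strings are ordered by length, and lexicographically within each length.

\begin{infdefinition}[Curriculum; Definition~\ref{def:curriculum}]
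A stream is an \emph{$(M,a)$-curriculum} for $K$ if every valid example $x_t$ is among the first $Mt^a$ strings of $K$.
\end{infdefinition}

Invalid examples are unrestricted, and the adversary decides which valid strings to omit. For $a>1$ the data may be a polynomially small fraction of the part of $K$ from which they are drawn. We write $\noise_n$ for the number of invalid examples, and $\err_n$ for the number of hallucinations, in the first $n$ steps.

\subsubsection{Our Results}

\begin{inftheorem}[Efficient Generation; Theorem~\ref{thm:main} and Corollary~\ref{cor:curriculum}]\label{inf:upper}
For every $a<2$ there is a deterministic polynomial-time generator with the following property. Let $K$ have an unambiguous context-free grammar of size $s$, let the stream be an $(M,a)$-curriculum for $K$, and let the valid examples among the first $n$ have length at most $\ell$. If $n\ge\poly(s,\ell,M,1/\eps)$, then
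\begin{enumerate}
\item $\err_n\le\noise_n+\eps n$, and
\item the outputs include at least $\frac12(n-\noise_n)-\eps n$ distinct strings among the first $Mn^a$ strings of $K$.
\end{enumerate}
\end{inftheorem}

The generator is given nothing but the stream. It uses no oracle, it does not know $s$, $M$, $\eps$, or the noise rate, and it never constructs a grammar. The theorem covers deterministic finite automata and LR grammars, with $s$ polynomial in their size. In the worst case, neither the term $\noise_n$ nor the factor $\frac12$ can be improved, even with unlimited computation (Remark~\ref{rem:optimal}).

\begin{inftheorem}[The Threshold Is Sharp; Theorem~\ref{thm:hard}]\label{inf:lower}
Assume that sparse noisy parities are hard to distinguish from random. For every $a>2$, no polynomial-time generator achieves item~1 above. This holds for randomized generators, for deterministic finite automata, for $M=1$, and under the promise that the noise rate never exceeds a given constant $c>0$.
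\end{inftheorem}

With unlimited computation, item~1 needs no curriculum at all (Remark~\ref{rem:unbounded}). The threshold is therefore purely computational. It gives a reason for curricula that is different from the statistical one in \cite{MVYZ25}. Our last result shows that a curriculum also decides whether their original goal, finitely many hallucinations, can be met by an algorithm.

\begin{inftheorem}[Generation in the Limit; Section~\ref{sec:limit}]\label{inf:limit}
Suppose that $\noise_n=o(n)$.
\begin{enumerate}
\item With a curriculum, the generator of Informal Theorem~\ref{inf:upper} can be made to hallucinate only finitely often on every context-free language. It remains polynomial-time and keeps its guarantees for any prescribed $\eps$.
\item With an $(M,1)$-curriculum, membership queries suffice to generate from every countable collection with lower density $\frac{1-\eps}{2M}$.
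\item Without a curriculum, no computable generator succeeds in the limit on all unambiguous context-free languages. This holds without omissions and for every unbounded noise budget.
\end{enumerate}
\end{inftheorem}

Finite contamination can be handled computably \cite{MVYZ25}, so item~3 places the limit for computable generators exactly between finite and unbounded noise.

\subsection{Technical Overview}\label{sec:overview}

\paragraph{A Curriculum Forces Fragments to Repeat.}
Consider the $N$ strings of a given length that a small automaton accepts. Cut each one at the first position where the number of accepted completions drops to $\sqrt N$ or less. Up to factors polynomial in the number of states and the length, only $\sqrt N$ prefixes and $\sqrt N$ suffixes arise. The strings thus form the edges of a graph on about $\sqrt N$ vertices, and this graph is an edge-disjoint union of a few complete bipartite graphs, or \emph{rectangles}. A curriculum reveals $n\approx N^{1/a}$ of the edges. Their average degree is large when $a<2$.

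A single cut does not work for grammars, as palindromes show. Instead we break parse trees into a constant number of pieces, each ranging over at most $N^\delta$ possibilities, and sort the pieces into two groups (Lemma~\ref{lem:rectangles}).

\paragraph{Keeping Up with the Data on Every Rectangle.}
We never find the rectangles. We arrange that \emph{every} rectangle with small sides receives almost as many outputs as examples. This can be certified spectrally: the data graph minus the output graph should have no large positive direction. We control that difference with a matrix exponential potential, whose gradient assigns a score to each string. The generator outputs the unseen string of highest score. The next example is also unseen, so it cannot score higher, and the potential does not grow. Only recombinations of two fragments already encountered have nonzero score, so the best string can be found in polynomial time (Lemma~\ref{lem:proposer}).

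\paragraph{A Generator Amplifies Samples.}
The $k$-tuples of positions on which a secret has even parity form a language of about $N=m^k$ strings, accepted by an automaton with $O(km)$ states. Noisy samples are conjectured to look random when there are far fewer than $\sqrt N$ of them. We feed a generator mostly its own outputs, and at rare random times we insert a true sample. If hallucinations track the noise, these insertions keep the noise rate from drifting upward. The result is a set of far more than $\sqrt N$ distinct, mostly valid strings. Such a set collides with held-out samples and exposes their labels.

\subsection{Open Problems}\label{sec:open}

Our polynomial bounds use unambiguity, and we do not know whether they hold for ambiguous grammars or nondeterministic automata. They also depend polynomially on the string length, so they are most informative for languages of exponential growth. The exponents are large and we have not optimized them. On the hardness side, the case $a=2$ is open. So is the threshold for weaker guarantees, such as $\err_n\le 10\,\noise_n+\eps n$ or a guarantee for clean streams only, since our reduction uses the coefficient $1$ on $\noise_n$.

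\section{Related Work}\label{sec:related}

\subsection{Related Work on Language Generation}

\paragraph{Contamination, Breadth, and Order.}
Finite noise and omissions were studied in \cite{RR25,BPZ26}, and density in \cite{KW25a,KW25b}. Infinite noise and bounded displacement are due to \cite{MVYZ25}, whose priority scheme we reuse in Section~\ref{sec:limit}. Hallucination rates are studied in \cite{SBC26,PWZ26a}, and fixed or helpful orders in \cite{PWZ26b}. These works concern what is possible without limits on running time.

\paragraph{Computation.}
Kleinberg, Peale, and Reingold \cite{KPR26} prove mistake bounds, including noise-dependent ones, by placing multiplicative weights on languages, following \cite{JLB+25}. The idea of comparing each output with the next example comes from there. Jimenez, Kozachinskiy, and Opazo \cite{JKO26} obtain polynomial time for parities, conjunctions, and monotone functions with few maxterms. Their bounds on total mistakes are stronger than our bound on the rate, but apply to much narrower classes. Known barriers include a membership-query lower bound for non-uniform generation \cite{CP25}, sample lower bounds for automata and grammars \cite{ABCK25}, and a random-oracle separation \cite{LHS+26}. Space-efficient generation for automata is studied in \cite{FPP+26}, and a PAC-style computational model in \cite{KLZ26}.

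\subsection{Related Work on Learning and Techniques}

Automata can be learned from the complete table of labels of all short strings \cite{TB73}. Spectral methods complete a Hankel matrix from labeled random samples \cite{BM12}. Our data are unlabeled, incomplete, and corrupted, all at the adversary's discretion.

The potential in Section~\ref{sec:proposer} is that of matrix multiplicative weights \cite{TRW05}, with a second-order correction as in \cite{CMS07} and a mixture of learning rates as in \cite{KvE15}. Its closest precedent is the online matrix prediction algorithm of Hazan, Kale, and Shalev-Shwartz \cite{HKS12}. Decomposing unambiguous grammars into disjoint rectangles is a known lower-bound technique \cite{MV25}. Our decomposition resembles depth reduction for circuits \cite{VSBR83}, but it balances the number of strings on each side rather than their length. Square-root thresholds arising from random constraint satisfaction appear in \cite{DLS13} for sparse halfspaces and in \cite{BM16} for tensor completion.

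\section{Preliminaries and Model}\label{sec:prelim}

\subsection{Notation}

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$, on which all constants may depend. The universe $U=\Sigma^+$ carries the length-lexicographic order. A language is an infinite set $K\subseteq U$, and $K[N]$ denotes its first $\lfloor N\rfloor$ strings. The lower density of a set $W$ in $K$ is $\liminf_N|W\cap K[N]|/N$.

Grammars are in Chomsky normal form, and the \emph{size} of a grammar is its number of rules. A grammar is \emph{unambiguous} if no string has two parse trees. Conversion to normal form preserves unambiguity and increases size polynomially. A deterministic finite automaton (DFA) with $s$ states yields an unambiguous grammar of size $O(s)$.

\subsection{Generation from a Contaminated Curriculum}

A \emph{stream} is a sequence $x_1,x_2,\dots$ of distinct strings, and $S_t=\{x_1,\dots,x_t\}$. A \emph{generator} maps each prefix $x_{1:t}$ to a string $w_t\notin S_t$. It is \emph{polynomial-time} if it does so in time polynomial in $|x_1|+\dots+|x_t|$. For a target $K$, let
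\[
\noise_n=|S_n\setminus K|\qquad\text{and}\qquad \err_n=|\{t\le n:w_t\notin K\}|\,.
\]
The generator \emph{generates in the limit} if $\err_n$ is bounded.

As in \cite{KM24,KPR26}, an output may be repeated until it appears in the stream. The formal definition in \cite{MVYZ25} forbids this. We bound the number of distinct outputs separately, and Remark~\ref{rem:optimal} shows that polynomial convergence is impossible without repetition.

\begin{definition}[Curriculum]\label{def:curriculum}
Let $M,a\ge1$. A stream is \emph{$(M,a)$-bounded at time $n$} if $S_n\cap K\subseteq K[Mn^a]$. It is an \emph{$(M,a)$-curriculum} for $K$ if this holds for all $n$.
\end{definition}

The $M$-bounded displacement enumerations of \cite{MVYZ25} are the streams that are $(M,1)$-bounded at all sufficiently large times. Each of them is an $(M',1)$-curriculum for some $M'$.

\section{Algorithmic Tools}\label{sec:tools}

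Fix a length $\lambda$ and an integer $d\ge1$. Let $\cP$ be the family of subsets of $[\lambda]$ that are unions of at most $2\cdot5^d$ intervals. Then $|\cP|\le\min\{2^\lambda,(\lambda+1)^{4\cdot5^d}\}$. A set $P\in\cP$ splits each $x\in\Sigma^\lambda$ into two \emph{fragments}, $x|_P$ and $x|_{\bar P}$, where $\bar P=[\lambda]\setminus P$. A \emph{rectangle} with \emph{sides} $A\subseteq\Sigma^P$ and $B\subseteq\Sigma^{\bar P}$, for some $P\in\cP$, is the set
\[
\{x\in\Sigma^\lambda: x|_P\in A\text{ and }x|_{\bar P}\in B\}\,.
\]

\subsection{Decomposing a Grammar into Rectangles}

A \emph{box} is a set $Y=Y_1\times\dots\times Y_\lambda$ with each $Y_i\subseteq\Sigma$.

\begin{lemma}[Square-Root Decomposition]\label{lem:rectangles}
Let $K$ have an unambiguous grammar of size $s$, and let $Y$ be a box with $|K\cap Y|\le N$. Then $K\cap Y$ is a disjoint union of at most $(s\lambda^3)^{5^d}$ rectangles whose sides have at most $N^{1/2+2^{-d}}$ elements each.
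\end{lemma}

\begin{proof}
We may assume that $K\cap Y$ is nonempty. Label each node of a parse tree by its symbol and by the interval of positions it spans, and call such a label an \emph{item}. We allow only letters of $Y_i$ at position $i$. In Chomsky normal form, no item occurs twice in one tree. A \emph{production} consists of the item of an internal node together with the items of its children. There are at most $\Gamma=s\lambda^3$ productions.

Let $\cT(\alpha)$ be the set of complete trees with root item $\alpha$. For a letter, this is a single one-node tree. For a nonterminal item $\beta$, let $\cT(\alpha,\beta)$ be the set of trees with root $\alpha$ that are complete except for one unexpanded leaf $\beta$. We call sets of these two kinds \emph{pieces}. The letters of a piece occupy at most two intervals.

A \emph{product} is a set of trees obtained by choosing one member from each of several pieces and gluing the choices together along fixed productions. The pieces occupy disjoint positions, and the size of the product is the product of their sizes. We discard empty products throughout.

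\paragraph{Step 1: Splitting $\cT(\alpha)$.}
We show that $\cT(\alpha)$, of size $Z\ge1$, can be partitioned into at most $\Gamma$ products of at most three pieces, each of size at most $\sqrt Z$. This is trivial for $Z=1$, so let $Z>1$. Call an item $\gamma$ \emph{heavy} if $|\cT(\gamma)|>\sqrt Z$.

In any tree of $\cT(\alpha)$, the root is heavy, the leaves are not, and the parent of a heavy node is heavy. Two nodes with disjoint intervals cannot both be heavy, because replacing their subtrees independently would give more than $Z$ trees. So the heavy nodes form a path from the root, and the tree contains exactly one production with a heavy parent and no heavy child.

Partition the trees according to this production. If its parent is $\gamma$, the trees containing it form the product of $\cT(\alpha,\gamma)$ and the pieces $\cT(\gamma')$ of the children $\gamma'$. The latter have size at most $\sqrt Z$. So does the former, since $|\cT(\alpha,\gamma)|\cdot|\cT(\gamma)|\le Z$.

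\paragraph{Step 2: Splitting $\cT(\alpha,\beta)$.}
We show that $\cT(\alpha,\beta)$, of size $Z\ge1$, can be partitioned into at most $\Gamma^2$ products of at most five pieces, each of size at most $\sqrt Z$. Again let $Z>1$. As $\gamma$ moves down the path from $\alpha$ to $\beta$ in any such tree, $|\cT(\gamma,\beta)|$ decreases weakly from $Z$ to $1$. So exactly one production on the path, with parent $\gamma$, on-path child $\gamma_1$, and other child $\gamma_2$, satisfies
\[
|\cT(\gamma,\beta)|>\sqrt Z\ge|\cT(\gamma_1,\beta)|\,.
\]
The trees containing it form the product of $\cT(\alpha,\gamma)$, $\cT(\gamma_1,\beta)$, and $\cT(\gamma_2)$. The first piece has size at most $Z/|\cT(\gamma,\beta)|<\sqrt Z$, and the second has size at most $\sqrt Z$. The third has size at most $Z$, and we split it by Step~1.

\paragraph{Step 3: Iterating and Grouping.}
By unambiguity, reading off the leaves is a bijection from $\cT(\alpha_0)$ to $K\cap Y$, where $\alpha_0$ is the start symbol spanning $[\lambda]$. Begin with this piece, and split every piece of every product, $d$ times over. This partitions $\cT(\alpha_0)$ into at most $\Gamma^{2(1+5+\dots+5^{d-1})}\le\Gamma^{5^d}$ products. Each has pieces $X_1,\dots,X_r$ with
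\[
r\le5^d,\qquad |X_i|\le N^{2^{-d}},\qquad \textstyle\prod_i|X_i|\le N\,.
\]
Let $j\ge1$ be the least index with $\prod_{i\le j}|X_i|\ge\sqrt N$, or let $j=r$ if there is none. Let $P\in\cP$ be the set of positions occupied by $X_1,\dots,X_j$. The strings of the product form a rectangle for $P$, with sides of size at most $\prod_{i\le j}|X_i|\le N^{1/2+2^{-d}}$ and $\prod_{i>j}|X_i|\le\sqrt N$. The bijection makes these rectangles disjoint.
\end{proof}

\subsection{The Recombination Sub-Routine}\label{sec:proposer}

A \emph{proposer} for length $\lambda$ works in rounds. In round $r$ it is given a set $Q_r\subseteq\Sigma^\lambda$ of permitted strings, through a membership test. It proposes $z_r\in Q_r\cup\{\bot\}$, where $\bot$ means that it passes. The round is completed when it receives a string $y_r\in Q_r$.

\paragraph{Pseudocode.}
For $P\in\cP$ we use matrices whose rows and columns are indexed by the disjoint union of $\Sigma^P$ and $\Sigma^{\bar P}$. Let $E_P(x)$ be the adjacency matrix of the single edge joining $x|_P$ and $x|_{\bar P}$, and let $E_P(\bot)=0$. The rate $\eta$ ranges over $2^{-2},\dots,2^{-J}$, where $J=2+\lceil\lambda\log_2|\Sigma|\rceil$.

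\begin{algorithm}[ht]
\caption{Proposer for length $\lambda$}\label{alg:proposer}
\begin{algorithmic}[1]
\Require completed rounds $(z_1,y_1),\dots,(z_T,y_T)$; permitted set $Q$
\State $D_{P,r}\gets E_P(y_r)-E_P(z_r)$ for all $P\in\cP$ and $r\le T$
\State $H_{P,\eta}\gets\sum_{r\le T}\bigl(\eta D_{P,r}-\eta^2D_{P,r}^2\bigr)$ for all $P$ and $\eta$
\State Define $\score(x)=\sum_{P,\eta}\eta\Tr\bigl(\exp(H_{P,\eta})\,E_P(x)\bigr)$
\State Propose $z\in Q\cup\{\bot\}$ whose score is within $1$ of the maximum over $Q\cup\{\bot\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Keeping Up on All Rectangles]\label{lem:proposer}
For fixed $d$, Algorithm~\ref{alg:proposer} can be implemented deterministically with $\poly(\lambda,T)$ time and membership tests. There is $\Lambda=O(\lambda)$ such that, after any $T\le|\Sigma|^\lambda$ completed rounds, every rectangle $R$ with sides $A,B$ satisfies
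\[
\sum_{r\le T}\bigl(\ind[y_r\in R]-\ind[z_r\in R]\bigr)\le3\sqrt{\Lambda\,(|A|+|B|)\,T}\,.
\]
\end{lemma}

We use the Golden--Thompson inequality: $\Tr\exp(X+X')\le\Tr(\exp(X)\exp(X'))$ for real symmetric $X,X'$ \cite{Bha97}.

\begin{proof}
\textbf{Running Time.}
Call a fragment \emph{touched} if it is a fragment of some $y_r$ or $z_r$. For each $P$, at most $2T$ fragments on each side are touched. Outside the corresponding principal submatrix, $H_{P,\eta}$ is zero and $\exp(H_{P,\eta})$ agrees with the identity.

The trace in the score of $x$ is twice the off-diagonal entry of $\exp(H_{P,\eta})$ at $(x|_P,x|_{\bar P})$. Hence $\score(x)=0=\score(\bot)$ unless both fragments of $x$ are touched for some $P$. It therefore suffices to compare $\bot$ with at most $4T^2|\cP|$ explicit strings. Since $\|D_{P,r}\|\le2$, we have $\|H_{P,\eta}\|\le T$. So $O(T+\lambda)$ terms of the exponential series, computed in exact rational arithmetic, give each score to within $\frac12$.

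\paragraph{The Potential.}
Let $\Phi=\sum_{P,\eta}\Tr\exp(H_{P,\eta})$. Consider one round, and write $H=H_{P,\eta}$ and $D=E_P(y)-E_P(z)$. The eigenvalues of $\eta D$ lie in $[-\frac12,\frac12]$, where $e^{u-u^2}\le1+u$. Thus $\exp(\eta D-\eta^2D^2)\preceq I+\eta D$, and Golden--Thompson gives
\[
\Tr\exp(H+\eta D-\eta^2D^2)\le\Tr\exp(H)+\eta\Tr\bigl(\exp(H)D\bigr)\,.
\]
Summing over $P$ and $\eta$, the round increases $\Phi$ by at most $\score(y)-\score(z)$. This is at most $1$, because $y$ is permitted.

Initially $\Phi\le2^\lambda\cdot J\cdot2|\Sigma|^\lambda$. So after $T\le|\Sigma|^\lambda$ rounds, $\Phi\le e^\Lambda$ for $\Lambda=\ln\bigl((2^{\lambda+1}J+1)|\Sigma|^\lambda\bigr)$. Note that $1\le\Lambda=O(\lambda)$. It follows that $H_{P,\eta}\preceq\Lambda I$ for all $P$ and $\eta$.

\paragraph{Testing a Rectangle.}
Let $R$ be a rectangle for $P$, let $b=|A|+|B|$, and let $\sigma$ be the sum in the statement. We may assume $b,T\ge1$. Let $g$ be the indicator vector of $A\sqcup B$. Then $g^\top E_P(x)g=2\cdot\ind[x\in R]$. Each $E_P(x)g$ is a zero-one vector with at most two ones, so $\|D_{P,r}\,g\|^2\le4$. Therefore
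\[
2\eta\sigma-4\eta^2T\le g^\top H_{P,\eta}\,g\le\Lambda b,
\qquad\text{that is,}\qquad
\sigma\le\frac{\Lambda b}{2\eta}+2\eta T\,.
\]
Let $\eta^\star=\frac12\sqrt{\Lambda b/T}$, which is at least $2^{-J}$. If $\eta^\star>\frac14$, then $\sigma\le T\le3\sqrt{\Lambda bT}$. Otherwise some rate lies in $(\eta^\star/2,\eta^\star]$, and it gives $\sigma\le\Lambda b/\eta^\star+2\eta^\star T=3\sqrt{\Lambda bT}$.
\end{proof}

\section{Efficient Generation below Quadratic Displacement}\label{sec:upper}

Our main theorem makes no assumption about the stream. The curriculum enters only when we choose $N$.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there are a constant $C$ and a deterministic polynomial-time generator with the following property. Take any stream, any language $K$ with an unambiguous grammar of size $s$, and any integers $n,N,\ell\ge1$. Let
\[
F=K[N]\cap\Sigma^{\le\ell}\qquad\text{and}\qquad\Delta=(2s\ell)^C\,N^{1/4+\delta}\sqrt n\,.
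\]
Then
\begin{enumerate}[(i)]
\item $|\{t\le n:w_t\in F\}|\ge|S_n\cap F|-\Delta$, and
\item $|\{w_1,\dots,w_n\}\cap F|\ge\frac12\bigl(|S_n\cap F|-\Delta\bigr)$.
\end{enumerate}
\end{theorem}

\paragraph{Pseudocode.}
Choose $d\ge1$ with $2^{-d-1}\le\delta$. For each length, Algorithm~\ref{alg:main} creates two proposers when they are first needed. The \emph{new} proposer never repeats itself. The \emph{old} proposer handles the steps in which the adversary presents an earlier proposal of the new one. The algorithm also takes filters $\Omega_t$ and a fallback rule, which we need in Section~\ref{sec:limit}. In this section $\Omega_t=U$, and the fallback is the first string outside $S_t$.

\begin{algorithm}[ht]
\caption{Algorithm for Theorem~\ref{thm:main}}\label{alg:main}
\begin{algorithmic}[1]
\Require stream $x_1,x_2,\dots$; filters $\Omega_t\subseteq U$; a fallback rule
\State $W\gets\emptyset$
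\For{$t=1,2,\dots$}
\State $\lambda\gets|x_t|$; select the old proposer for $\lambda$ if $x_t\in W$, and the new one otherwise
\If{it has a pending round, with permitted set $Q$}
\State complete that round with $y=x_t$ if $x_t\in Q$, and discard the round otherwise
\EndIf
\State $Q\gets(\Sigma^\lambda\cap\Omega_t)\setminus S_t$; if the proposer is new, also remove the current $W$ from $Q$
\State open a round with permitted set $Q$, and let $z$ be the proposal
\If{$z\ne\bot$}
\State output $z$; if the proposer is new, add $z$ to $W$
\Else
\State output the fallback string
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
We decompose $F$ into rectangles and add up the guarantees of the proposers.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every output lies outside $S_t$, and the running time is polynomial by Lemma~\ref{lem:proposer}.

Assume that $F$ is nonempty, and let $v$ be its last string. Then $F=\{x\in K:x\le v\}$. The set $\{x:x\le v\}$ is a disjoint union of $2|v|\le2\ell$ boxes: one for each shorter length, one for each position at which $x$ can first fall below $v$, and $\{v\}$. Each box contains at most $N$ strings of $K$. By Lemma~\ref{lem:rectangles}, $F$ is a disjoint union of at most $2\ell(s\ell^3)^{5^d}$ rectangles with sides of size at most $N^{1/2+2\delta}$.

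Consider the first $n$ steps and the at most $2\ell$ proposers for lengths up to $\ell$. Let $\kappa$ be the number of rounds they discard. For any subset of these proposers, let $\mathrm{in}$ be the number of examples in $F$ sent to them, and let $\mathrm{out}$ be the number of their proposals in $F$.

An example sent to a proposer is the first one it receives, or causes a round to be discarded, or completes a round. Since examples are distinct, a proposer for length $\lambda$ completes at most $\min\{n,|\Sigma|^\lambda\}$ rounds. Applying Lemma~\ref{lem:proposer} to each rectangle and to the at most two proposers for its length gives
\begin{equation}\label{eq:inout}
\mathrm{in}-\mathrm{out}\le2\ell+\kappa+4\ell(s\ell^3)^{5^d}\cdot O\Bigl(\sqrt{\ell\,N^{1/2+2\delta}\,n}\Bigr)\le\Delta+\kappa
\end{equation}
for a suitable constant $C$.

When $x_t$ meets a pending round, it was not among the examples seen when that round was opened. If the proposer is new, then $x_t$ was not in $W$ at that time either, because $W$ only grows. So only the filter can cause a round to be discarded, and here $\kappa=0$.

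Applying \eqref{eq:inout} to all the proposers proves (i). For (ii), apply it to the new proposers. Their proposals are distinct, so $\mathrm{out}=|W\cap F|$. Every example sent to an old proposer lies in $W$, so $\mathrm{in}\ge|S_n\cap F|-|W\cap F|$. Hence $2|W\cap F|\ge|S_n\cap F|-\Delta$, and every string of $W$ has been output.
\end{proof}

\begin{corollary}\label{cor:curriculum}
For every $1\le a<2$ there are a constant $C$ and a deterministic polynomial-time generator with the following property. Let $K$ have an unambiguous grammar of size $s$. Suppose that the stream is $(M,a)$-bounded at time $n$ and that $S_n\cap K\subseteq\Sigma^{\le\ell}$. With $\eps_n=M(2s\ell)^Cn^{-(2-a)/8}$,
\[
\err_n\le\noise_n+\eps_nn
\qquad\text{and}\qquad
\bigl|\{w_1,\dots,w_n\}\cap K[Mn^a]\bigr|\ge\tfrac12(n-\noise_n-\eps_nn)\,.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta=(2-a)/(8a)$ and $N=\lfloor Mn^a\rfloor$. Then $|S_n\cap F|=n-\noise_n$ and $N^{1/4+\delta}\sqrt n\le Mn^{1-(2-a)/8}$.
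\end{proof}

Suppose that $K$ has exponential growth, meaning $|K\cap\Sigma^{\le\ell}|\ge2^{\Omega(\ell)}$. Then we can take $\ell=O(\log n)$, and $\eps_n$ tends to zero polynomially fast. Against an $M$-bounded adversary with noise rate $c$, the generator thus has limiting hallucination rate at most $c$ and lower density at least $(1-c)/(2M)$.

\begin{remark}[The Leading Terms Are Optimal]\label{rem:optimal}
Both examples below apply to every deterministic generator, efficient or not.

The first is a version of the residue-class example of \cite{MVYZ25}. For $u\in\{0,1\}^j$, let $K_u$ consist of the binary strings that do not end in $u$. Listing $\{0,1\}^+$ in order gives a $(1,1)$-curriculum for every $K_u$, with noise rate tending to $2^{-j}$. Once the short strings have been listed, every output is invalid for some $K_u$. So some $K_u$ has $\limsup_n\err_n/n\ge2^{-j}$.

For the second, let $F$ consist of the $N=2^{h+1}-2$ nonempty binary strings of length at most $h$. As long as it can, the adversary presents the first string of $F$ that has been neither presented nor output. It then presents the rest of $F$. The generator obtains at most $N/2$ distinct strings of $F$. Now choose $z\in\{0,1\}^{h+2}$ so that none of its first $N$ outputs lies in $z0^*$, and let $K=F\cup z0^*$. This language has a DFA with $O(\log N)$ states, and the stream is clean and $(2,1)$-bounded. Thus the factor $\frac12$ is optimal, and a generator that never repeats an output must hallucinate in half of these steps.
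\end{remark}

\section{Hardness above Quadratic Displacement}\label{sec:lower}

Let $y\in\{0,1\}^v$ be a uniformly random secret. A \emph{planted sample} is a uniformly random $k$-element set $I\subseteq[v]$ with the label $\bigoplus_{i\in I}y_i$, flipped independently with probability $\theta$. A \emph{null sample} has an independent uniform label instead.

\begin{assumption}[Sparse Noisy Parity]\label{asm:lpn}
For all constants $k\ge4$ and $\theta\in(0,\frac12)$, every randomized polynomial-time algorithm has advantage $o(1)$, as $v\to\infty$, in distinguishing $v^{k/2-1}$ planted samples from the same number of null samples.
\end{assumption}

This follows from the standard conjecture that the problem is hard with $v^{k/2-\delta}$ samples for every $\delta>0$. Conjectures of this kind go back to \cite{Fei02,Ale03}, and they are supported by sum-of-squares lower bounds \cite{KMOW17}.

\begin{theorem}\label{thm:hard}
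Suppose that Assumption~\ref{asm:lpn} holds, and fix $a>2$, $c>0$, and a polynomial $p$. No randomized polynomial-time generator, even one given $s$, $\ell$, and $1/\eps$ in unary, guarantees
\[
\mathbb E[\err_n]\le\noise_n+\eps n
\]
for every language $K$ with an $s$-state DFA, every $n\ge p(s,\ell,1/\eps)$, and every fixed prefix $x_{1:n}$ of strings of length at most $\ell$ that is $(1,a)$-bounded and satisfies $\noise_t\le ct$ at all times $t\le n$.
\end{theorem}

Any such prefix can be continued by always presenting the first unseen string of $K$. The result is a $(1,a)$-curriculum with finite noise and no omissions, so the theorem applies to these streams too.

\begin{proof}
Suppose that $\G$ is such a generator. We may assume $c\le\frac1{10}$. Let $\theta=c/12$, and fix an integer $g$ with $(2/3)^g\le c/8$. Fix an even $k\ge100$ such that
\[
a(k/2-1)>k\qquad\text{and}\qquad k/2-1>7\deg p\,.
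\]
We build a distinguisher for $v=km$, where $m=2^r\to\infty$. Below, ``with high probability'' means with probability $1-o(1)$.

\paragraph{1. The Distinguisher.}
Divide $[v]$ into $k$ blocks of size $m$, and keep the samples that have one index in each block. These make up a constant fraction of all samples in expectation. Each is a pair $(u,b)$ with $u$ uniform in $[m]^k$, which we identify with $\{0,1\}^\ell$ for $\ell=kr$. Set aside $T=m^{k/2-2}$ of them for training and another $T$ for testing. Let
\[
h=(k/2-1)r,\quad n_0=2^{h+1}-2,\quad n=n_0+m^{k/2+3},\quad q=m^{-6},\quad\eps=m^{-7},\quad s=m^2 .
\]
Note that $m^{k/2-1}\le n_0\le2m^{k/2-1}$.

Let $x_1,\dots,x_{n_0}$ be the nonempty binary strings of length at most $h$, in order. For $t=n_0,\dots,n-1$, choose a candidate as follows.
\begin{itemize}
\item \textbf{Feedback step}, with probability $1-q$. Run $\G$ from the start on $x_{1:t}$ with fresh coins. The candidate is its $t$-th output.
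\item \textbf{Sample step}, with probability $q$. Take $g$ unused training samples. The candidate is the first $u$ among them with label $0$, if there is one.
\end{itemize}
Let $x_{t+1}$ be the candidate if it exists and lies in $\{0,1\}^\ell\setminus S_t$. Otherwise let $x_{t+1}$ be the first string of that set.

Finally, let $Z=\{x_{n_0+1},\dots,x_n\}$. Answer ``planted'' if more than $5/8$ of the test samples with $u\in Z$ have label $0$. Answer ``null'' otherwise, and also if the samples run out. All of this takes time $\poly(m)$.

The expected number of training samples used is at most $gqn=o(T)$, so with high probability the samples do not run out. We therefore analyze the process with an unlimited supply of training samples. The test samples are independent of $Z$ (given $y$, in the planted case), and the expected number with $u\in Z$ is $T|Z|/m^k=m$. In the null case their labels are fair coins, so the answer is correct with high probability. It remains to treat the planted case.

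\paragraph{2. The Target Language.}
Let $F_y\subseteq\{0,1\}^\ell$ be the set of tuples on which $y$ has even parity. With high probability, $F_y$ has density $\frac12\pm o(1)$ in $\{0,1\}^\ell$. Fix such a $y$. A sample then has label $0$ with probability at least $\frac13$. For $z\in\{0,1\}^m$, let
\[
K=\{x_1,\dots,x_{n_0}\}\cup F_y\cup z0^*\,.
\]
The last part only serves to make $K$ infinite. A DFA for the first two parts stores the current block, the bits read in it, and the parity so far. Following $z$ takes $m+1$ further states. So $K$ has a DFA with $O(km)\le s$ states, and $p(s,\ell,1/\eps)=O(m^{7\deg p})\le n_0$ for large $m$.

The stream is $(1,a)$-bounded at all times. For $t\le n_0$ we have $S_t=K[t]$. Later examples have length $\ell<m$, and $K$ has at most $2m^k\le n_0^a$ strings of length at most $\ell$.

Let $\pi_t$ and $\tau_t$ be the probabilities, over the coins of $\G$ alone, that its $t$-th output on $x_{1:t}$ lies outside $K$ and inside $z0^*$, respectively. The stream does not depend on $z$, and each string lies in $z0^*$ for at most one $z$. So for uniform $z$, the expectation of $\sum_{t\le n}\tau_t$ is at most $n2^{-m}$. We can therefore fix $z$ such that $\sum_{t\le n}\tau_t\le1$ with high probability.

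\paragraph{3. The Noise Rate Stays Below $c$.}
Let $t\ge n_0$. All the short strings have been seen, so a valid output of $\G$ lies in $F_y\setminus S_t$ or in $z0^*$. Given the past, a feedback step thus produces an invalid example with probability at most $\pi_t+\tau_t$. A sample step does so only if it has no candidate, an invalid candidate, or a candidate in $S_t$. This has probability at most
\[
(2/3)^g+3\theta+3n/m^k\le c/2\,.
\]
By Azuma's inequality and a union bound, with high probability every $t$ with $n_0\le t<n$ satisfies
\begin{equation}\label{eq:drift}
\noise_{t+1}\le(1-q)\sum_{j\le t}\pi_j+\frac{qct}2+1+n^{2/3}\,.
\end{equation}

On this event we prove by induction that $\noise_t\le ct$ for all $t\le n$. There is no noise up to time $n_0$. Suppose that the bound holds up to some time $t$ with $n_0\le t<n$. Then the realized prefix $x_{1:t}$ meets all the conditions of the theorem. The guarantee of $\G$ for this fixed prefix says that $\sum_{j\le t}\pi_j\le(c+\eps)t$. Substituting into \eqref{eq:drift},
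\[
\noise_{t+1}\le ct-\Bigl(\frac{qc}2-\eps\Bigr)t+1+n^{2/3}\le ct\,.
\]
The last step holds for large $m$, because $(qc/2-\eps)t=\Omega(m^{k/2-7})$, $n^{2/3}=O(m^{k/3+2})$, and $k\ge100$.

\paragraph{4. Conclusion.}
With high probability, at most $cn\le|Z|/5$ strings of $Z$ lie outside $F_y$. A test sample with $u\in Z$ then has label $0$ with probability at least $\frac45(1-\theta)>\frac34$. So the answer is ``planted'' with high probability. The distinguisher has advantage $1-o(1)$, contradicting Assumption~\ref{asm:lpn}.
\end{proof}

\begin{remark}[The Obstacle Is Computational]\label{rem:unbounded}
The weighting method of \cite{JLB+25,KPR26} achieves this guarantee on every stream. Give each of the $2^{O(s\log s)}$ languages $L$ with an $s$-state DFA the weight
\[
\prod_{j<t}\Bigl(1+\tfrac\eps2\bigl(\ind[x_{j+1}\in L]-\ind[w_j\in L]\bigr)\Bigr),
\]
and output an unseen string for which the languages containing it have the largest total weight. The sum of all weights never increases. Taking logarithms gives $\err_n\le\noise_n+1+\eps n/2+O(s\log s)/\eps$.
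\end{remark}

\section{Computable Generation in the Limit}\label{sec:limit}

\subsection{Generation with a Curriculum}

We keep the priorities of \cite{MVYZ25} and replace their oracle by a bounded search. The search succeeds because the examples that will arrive shortly must already lie in a known finite range.

\begin{lemma}[Bounded Search]\label{lem:search}
Let $L_1,L_2,\dots$ be languages, let $f:\N\to\N$ be computable and non-decreasing, and let $\eps\in(0,1)$ be rational. Write $t'=\lceil2t/(1-\eps)\rceil$. There is a generator that is computable from membership queries to the $L_i$, never repeats an output, and has the following property. If $K$ is one of the $L_i$, $\noise_t=o(t)$, and $S_t\cap K\subseteq K[f(t)]$ for all large $t$, then $w_t\in K[f(t')]$ for all large $t$.
\end{lemma}

\begin{proof}
Say that $i$ \emph{fails} at time $j$ if $|S_j\setminus L_i|>\eps2^{-i}j$ or $S_j\cap L_i\not\subseteq L_i[f(j)]$. At time $t$, the priority of $i$ is $i$ plus its most recent failure time, or just $i$ if it has never failed. Sort the indices $i\le t$ by increasing priority. Take the longest prefix of this order, possibly empty, for which the sets $L_i[f(t')]$ have a common string that has been neither presented nor output. Output the first such string. Each $L_i$ is infinite, so these finite sets can be computed by membership queries.

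An index of $K$ fails finitely often, so its priority settles at some value $p$. Let $I\subseteq[p]$ be the set of indices whose priority never exceeds $p$. Priorities are non-decreasing, so $I$ is a prefix of the order for all large $t$.

No index of $I$ fails after time $p$. For $t>p$, the set $S_{t'}$ therefore contains at least $(1-\eps)t'\ge2t$ strings that lie in $L_i[f(t')]$ for every $i\in I$. At most $2t-1$ strings have been presented or output when $w_t$ is chosen. So for large $t$ the chosen prefix contains $I$, and $w_t\in K[f(t')]$.
\end{proof}

\begin{corollary}[Membership Queries Suffice]
For all $M\ge1$ and $\eps\in(0,1)$, there is a generator using only membership queries that generates in the limit from every countable collection, with distinct outputs and lower density at least $\frac{1-\eps}{2M}$, under $M$-bounded displacement, $o(1)$-noise, and arbitrary omissions.
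\end{corollary}

\begin{proof}
By decreasing $\eps$ and increasing $M$ slightly, we may take both to be rational. Apply Lemma~\ref{lem:search} with $f(t)=\lceil Mt\rceil$. The first $t$ outputs are distinct, and all but $O(1)$ of them lie in $K[2Mt/(1-\eps)+O(1)]$.
\end{proof}

This matches the element-based density that \cite{MVYZ25} obtain with density oracles. Next we combine the lemma with Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:both}
For all $\delta,\eps>0$ and $a\ge1$, there is a deterministic polynomial-time generator that
\begin{enumerate}[(a)]
\item satisfies Theorem~\ref{thm:main} with $\Delta+\eps n$ in place of $\Delta$, and
\item generates in the limit from every context-free language $K$, ambiguous or not, on every $(M,a)$-curriculum with $\noise_n=o(n)$, for every $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $\eps<1$ rational. Fix a standard binary encoding of grammars. Let $L_i$ be the language of the grammar encoded by $i$ if that grammar has at most $\log_2i$ nonterminals and an infinite language. Otherwise let $L_i=U$. Every infinite context-free language occurs in this list.

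The pumping length of such a grammar is at most $i$, so the strings of $L_i[N]$ have length $O(iN)$. The Cocke--Younger--Kasami algorithm decides in polynomial time whether $L_i$ meets a given box. Depth-first search over prefixes therefore lists $L_i[N]$ in time $\poly(i,N)$. It follows that the generator of Lemma~\ref{lem:search} with $f(t)=t^{\lceil a\rceil+1}$ is polynomial-time.

Run that generator alongside Algorithm~\ref{alg:main}, and use its $t$-th output as the fallback. Call $i$ \emph{active} at time $t$ if $i\le\log_2t$ and $|S_t\setminus L_i|\le\eps2^{-i}t$. Let the filter $\Omega_t$ be the intersection of the active languages, or $U$ if there are none. Membership in $\Omega_t$ can be tested in polynomial time.

Under the hypotheses of (b), for all large $t$ the fallback is valid and $\Omega_t\subseteq K$. This proves (b).

For (a) we bound the number $\kappa$ of discarded rounds in \eqref{eq:inout}. If a round is opened at time $j$ and discarded at time $t\le n$, then $x_t\notin L_i$ for some $i$ that was active at time $j$. Charge the round to $i$, and let $t_i\ge j$ be the last time up to $n$ at which $i$ is active. At most $|S_{t_i}\setminus L_i|\le\eps2^{-i}n$ of the rounds charged to $i$ have $t\le t_i$. The others were pending at the end of step $t_i$, so there is at most one for each proposer. Hence $\kappa\le\eps n+2\ell\log_2n$, and the second term is absorbed by increasing $C$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
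\end{proof}

\subsection{Impossibility without a Curriculum}

We use Hartmanis's encoding of computations. It also yields non-computable sample bounds for context-free generation, of the kind proved in \cite{ABCK25}.

\begin{fact}[{\cite{Har67}; see \cite[Sections 8.6 and 10.5]{HU79}}]\label{fact:hartmanis}
There is an effective binary encoding of the halting computations of deterministic Turing machines, with length at least the number of steps, that has the following property. For every such machine, the encodings of its accepting computations form the intersection of two deterministic, and hence unambiguous, context-free languages.
\end{fact}

\begin{theorem}\label{thm:uncomputable}
Let $b:\N\to\N$ be non-decreasing and unbounded. For every deterministic computable generator there are an unambiguous context-free language $K$ and a stream containing all of $K$, with $\noise_t\le b(t)$ for all $t$, on which the generator hallucinates infinitely often.
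\end{theorem}

\begin{proof}
There are finitely many sequences of distinct strings of length at most $\lambda$. So there is a computable function $g(\lambda)\ge\lambda$ that bounds the length of the generator's output on all of them.

By the recursion theorem, there is a deterministic machine that accepts exactly the inputs $1^j$ with $j\ge1$ and behaves as follows. On input $1^{j+1}$, it computes the encoding $c_j$ of its own computation on $1^j$, and then runs for more than $g(|c_j|)$ further steps. Thus $|c_{j+1}|>g(|c_j|)$. Fact~\ref{fact:hartmanis} gives unambiguous context-free languages $L,L'$ with $L\cap L'=\{c_1,c_2,\dots\}$.

Present $c_1,c_2,\dots$ in order. After each $c_j$, insert the first string of $L\mathbin{\triangle}L'$ not yet presented, provided that it exists, has length at most $|c_j|$, and keeps the number of insertions within the budget $b$. Since $|c_j|$ and $b$ are unbounded, every string of $L\cup L'$ eventually appears. So the stream meets the conditions of the theorem for both $K=L$ and $K=L'$.

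When $c_j$ has just been presented, all examples have length at most $|c_j|$. The output is then unseen and shorter than $c_{j+1}$, so it lies outside $L\cap L'$. This happens for every $j$. Hence infinitely many outputs lie outside $L$, or infinitely many lie outside $L'$.
\end{proof}

Membership in a context-free language is decidable. So the theorem of \cite{MVYZ25} that every countable collection is generable under vanishing noise cannot be realized with membership queries alone.

\end{document}
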